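\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Rotated Gaussian-Good Nested Lattice Codes\\ for Continuous Sources and Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take any sequence of nested lattices of rate $R$ whose inner lattice is good for quantization and whose outer lattice is good for Gaussian noise. We show that for almost every sequence of rotations, the rotated pair, suitably scaled and shifted, achieves the rate $R$ on every memoryless channel with state whose Gelfand-Pinsker rate exceeds $R$. The cost constraint need only be measurable and feasible in every state. With the roles of the lattices exchanged, we prove the corresponding Wyner-Ziv theorem for continuous distortions satisfying an integrability condition. The rotations do not depend on the source or the channel. If the lattice used for decoding does not have minimum distance of order $\sqrt n$, the code gives up $o(n)$ nats. For lattices that are not good, the rate loss is bounded in terms of two Gaussian thresholds.
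\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{ested} lattices are the standard tool for structured binning over the reals \cite{ZSE}. Their theory is most complete for Gaussian problems. Lattices that are good for both quantization and additive white Gaussian noise (AWGN) are constructed in \cite{ELZ}, and good nested pairs in \cite{EZ,KP,NCL,OE}. In \cite{CDL} it is shown that \emph{every} AWGN-good lattice can be shaped into a capacity-achieving code for the Gaussian channel. Euclidean encoding and decoding also work for non-Gaussian ergodic noises and sources, but the resulting rates depend only on variances \cite{OE}.

Optimal rates for general distributions have been obtained by averaging over ensembles of lattices. This is done in \cite{Loeliger} for additive noise and in \cite{GE} for shaping quantization noise. Sahebi and Pradhan \cite{SP} showed that a random mod-$p$ ensemble, with joint typicality decoding, achieves $I(U;Y)-I(U;S)$ in the Gelfand-Pinsker problem \cite{GP} and $I(U;X)-I(U;S)$ in the Wyner-Ziv problem \cite{WZ}. Shirani and Pradhan \cite{ShP} developed this approach into a discretization framework for networks. These are existence theorems, and they do not say whether a given pair of lattices works.

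We consider the same two problems with the lattices prescribed in advance. Our main result replaces the ``there exist lattices'' of \cite[Theorem III.1]{SP} by ``every Gaussian-good nested pair, in almost every orientation''. One sequence of rotations serves all channels and all auxiliary variables simultaneously. The scale, the dither and the encoding and decoding rules depend on the problem. The auxiliary variable $U$ can also be prescribed: if it has finite variance and finite conditional entropies, the lattice point itself is typical for $U$. We further bound the rate loss of pairs that are not good, and we give necessary and sufficient conditions for the packing and covering properties behind the scheme. The channel cost must be feasible in every state, and the source coding results need a growth or integrability condition on the distortion. The rotations are not explicit, and we make no claim about complexity.

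Several ideas come from earlier work. Random rotations and worst-case Gaussian noise appear in \cite{Lapidoth}, where noises are compared at equal variance. We compare them at equal entropy, in the spirit of \cite{ZF93} and of the extremality of the binary symmetric channel in \cite{Sasoglu}. The comparison uses a vanishing side observation, as in \cite{Montanari}, and the near-Gaussianity of random projections, as in \cite{Reeves}. We also use a variant of the entropy continuity bound of \cite{PW} and Talagrand's inequality \cite{Talagrand}.

Section \ref{sec:prelim} contains the definitions and basic tools. Section \ref{sec:channel} treats channel coding and Section \ref{sec:source} treats source coding. Section \ref{sec:conclusion} concludes, and the two longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsubsection{Notation}
Logarithms are natural, and ``w.h.p.'' means with probability tending to one as $n\to\infty$. The letters $G$ and $G^n$ denote standard Gaussian variables and vectors, independent of everything else. Alphabets are Borel subsets of $\R$. A pair $(U,T)$ is \emph{admissible} if $\E U^2<\infty$ and $h(U|T)>-\infty$. We then define $\sigma(U|T)$ by
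\[
h(U|T)=\tfrac12\log\big(2\pi e\,\sigma(U|T)^2\big),
\]
and write $(U^n,T^n)$ for $n$ independent copies of the pair.

\subsubsection{Channel Model}
A memoryless channel has a kernel $W_{Y|XS}$, i.i.d. states with law $P_S$ known non-causally to the encoder, and a measurable cost $w(x,s)\ge0$. A pair $(R,\Gamma)$ is achievable if there are codes of rate $R-o(1)$ and vanishing average error probability whose cost per letter is at most $\Gamma+o(1)$ for every message and state sequence. We call $\Gamma$ \emph{feasible} if some measurable $x_0(\cdot)$ satisfies $w(x_0(s),s)\le\Gamma$ for all $s$. When $w$ depends only on $x$, as in \cite[Theorem III.1]{SP}, feasibility follows from $\E w(X)\le\Gamma$.

\subsubsection{Source Model}
The pairs $(X_i,S_i)$ are i.i.d. The encoder sees $X^n$, the decoder sees $S^n$, and $d(x,\hat x)\ge0$ is a measurable distortion on $\R^2$. A pair $(R,D)$ is achievable if there are codes of rate $R+o(1)$ whose distortion per letter is at most $D+o(1)$ w.h.p.

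\subsubsection{Lattices and Nested Lattice Codes}
The symbol $\Lambda$ denotes a sequence of full-rank lattices, one in each $\R^n$, with covolume $V(\Lambda)$. It is \emph{separated} if for some $c>0$ and all large $n$ every nonzero lattice vector has length at least $c\sqrt n$. A \emph{nested pair of rate} $R\in(0,\infty)$ consists of an inner and an outer lattice $\Lambda_i\subset\Lambda_o$ with $\frac1n\log|\Lambda_o/\Lambda_i|\to R$. Given a dither $\Xi\in\R^n$, the \emph{bins} are the cosets of $\Lambda_i$ in $\Xi+\Lambda_o$.

The torus $\R^n/\Lambda$ carries Lebesgue measure and the quotient metric. We write $\nu$ for its uniform law, $\gamma_\sigma$ for the law of $\sigma G^n\bmod\Lambda$, and $h_\Lambda(Z|T)=h(Z\bmod\Lambda\,|\,T)$. If $N$ is independent of $(Z,T)$, then
\begin{equation}\label{eq:dp}
0\le h_\Lambda(Z+N|T)-h_\Lambda(Z|T)\le h(Z+N|T)-h(Z|T),
\end{equation}
because the two differences are $I(N;(Z+N)\bmod\Lambda\,|\,T)$ and $I(N;Z+N|T)$.

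\begin{lemma}\label{lem:cont}
Let $Z=Z_0+\tau G^n$ be square integrable, with $G^n$ independent of $(Z_0,T)$. Let $\Delta$ be any random vector, possibly dependent on these, with $\E|\Delta|^2\le n\rho^2$. Then
\[
h(Z+\Delta|T)\le h(Z|T)+n\Big(\frac\rho\tau+\frac{\rho^2}{2\tau^2}\Big).
\]
The same holds with $h_\Lambda$ in place of $h$.
\end{lemma}
\begin{proof}
Let $p$ be the conditional density of $Z$ given $T$. It is a Gaussian mixture, so Jensen's inequality gives
\[
\log p(Z+\Delta)\ge\log p(Z)-\frac{\langle\E[G^n|Z,T],\Delta\rangle}{\tau}-\frac{|\Delta|^2}{2\tau^2}.
\]
Now use $h(Z+\Delta|T)\le-\E\log p(Z+\Delta)$ and the Cauchy-Schwarz inequality. For $h_\Lambda$, periodize $p$ and condition on $Z\bmod\Lambda$.
\end{proof}

\subsubsection{Gaussian Thresholds}
Define
\[
\mathsf e(\Lambda,\sigma)=h(\sigma G^n)-h_\Lambda(\sigma G^n)=H(\sigma G^n\,|\,\sigma G^n\bmod\Lambda),
\qquad
\kappa(\Lambda,\sigma)=D(\nu\|\gamma_\sigma).
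\]
By \eqref{eq:dp}, $\mathsf e$ is nondecreasing in $\sigma$. By data processing, $\kappa$ is nonincreasing. The \emph{Gaussian thresholds} of $\Lambda$ are
\[
\sigma_-(\Lambda)=\sup\{\sigma:\mathsf e(\Lambda,\sigma)=o(n)\},\qquad
\sigma_+(\Lambda)=\inf\{\sigma:\kappa(\Lambda,\sigma)=o(n)\},
\]
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. They are invariant under rotations and scale with $\Lambda$. Let $\mathsf W_2$ be the quadratic Wasserstein distance.

\begin{lemma}\label{lem:transport}
Write $\kappa=\kappa(\Lambda,\sigma)$. For every law $\mu$ on the torus,
\begin{align}
\mathsf W_2(\mu,\nu)^2&\le8\sigma^2\big(D(\mu\|\nu)+\kappa\big),\label{eq:transport}\\
\log V(\Lambda)-h_\Lambda(\sigma G^n)&\le\sqrt{2n\kappa}+\kappa.\label{eq:flat}
\end{align}
\end{lemma}
\begin{proof}
Talagrand's inequality \cite{Talagrand} states that $\mathsf W_2(\mu,\gamma)^2\le2\sigma^2D(\mu\|\gamma)$ for $\gamma=\mathcal N(x,\sigma^2I)$. It also holds for the image $\gamma_{\sigma,x}$ of $\gamma$ on the torus, since a density with respect to $\gamma_{\sigma,x}$ lifts to a periodic density with the same divergence, and projection does not increase distances.

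We have $D(\nu\|\gamma_{\sigma,x})=\kappa$ for all $x$. The average of $D(\mu\|\gamma_{\sigma,x})$ over $x\sim\nu$ equals $D(\mu\|\nu)+\kappa$. Choosing an $x$ that does no worse than the average and using the triangle inequality gives \eqref{eq:transport}. For \eqref{eq:flat}, couple $\gamma_\sigma$ to $\nu$ at cost at most $2\sigma^2\kappa$ and apply Lemma \ref{lem:cont}.
\end{proof}

\subsubsection{Good Lattices}
Suppose $V(\Lambda)^{1/n}\to\sqrt{2\pi e}\,\sigma_0$ with $0<\sigma_0<\infty$. As usual, $\Lambda$ is \emph{quantization-good} if the second moment per dimension of its Voronoi cell tends to $\sigma_0^2$. It is \emph{AWGN-good} if for every $\sigma<\sigma_0$ the probability that $\sigma G^n$ leaves that cell tends to zero.

\begin{lemma}\label{lem:good}
If $\Lambda$ is quantization-good, then $\sigma_-=\sigma_+=\sigma_0$. If it is AWGN-good, then $\sigma_-=\sigma_0$. If the probability of leaving the Voronoi cell is exponentially small for some $\sigma>0$, then $\Lambda$ is separated.
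\end{lemma}
\begin{proof}
The bounds $h_\Lambda\le\log V(\Lambda)$ and \eqref{eq:flat} give $\sigma_-\le\sigma_0\le\sigma_+$. In the quantization-good case, the divergence of the uniform law on the Voronoi cell from $\mathcal N(0,\sigma_0^2I)$ is $o(n)$ by direct computation, as in \cite{ZF96}. Hence $\kappa(\Lambda,\sigma_0)=o(n)$, and \eqref{eq:flat} gives $\mathsf e(\Lambda,\sigma_0)=o(n)$.

Next let $Q$ be the lattice point nearest to $\sigma G^n$. The symmetry of the Voronoi cell gives $P(Q=\lambda)\ge e^{-|\lambda|^2/2\sigma^2}P(Q=0)$. Since $|Q|\le2\sigma|G^n|$,
\begin{equation}\label{eq:fano}
\mathsf e(\Lambda,\sigma)\le H(Q)\le2\,\E\big[|G^n|^2\mathbf 1_{\{Q\ne0\}}\big]-\log P(Q=0).
\end{equation}
This is $o(n)$ whenever $P(Q\ne0)\to0$. Finally, $P(Q\ne0)\ge P(G>|\lambda|/2\sigma)$ for every nonzero $\lambda\in\Lambda$, which proves the last claim.
\end{proof}

For every $R>0$ there are nested pairs of rate $R$ in which both lattices are quantization-good and AWGN-good with exponentially small error probability \cite{KP,NCL}. We use this fact only to recover existence statements.

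\subsubsection{Typicality}
We use weak* typicality \cite{Mitran}, as in \cite{SP}, together with an energy test. With $\pi$ the Prokhorov distance and $\bar P_{ut}$ the joint empirical law, let
\[
A_\epsilon(U|t)=\big\{u\in\R^n:\pi(\bar P_{ut},P_{UT})<\epsilon,\ |u|^2/n<\E U^2+\epsilon\big\}.
\]
For $\epsilon_n\to0$ we have the following facts.
\begin{itemize}
\item[(T1)] If $\epsilon_n$ decays slowly enough, then $U^n\in A_{\epsilon_n}(U|T^n)$ w.h.p.
\item[(T2)] Along typical pairs the empirical second moment of $u$ tends to $\E U^2$, so the $u_j^2$ are uniformly integrable under the empirical laws. Hence $\frac1n\sum_j\phi(u_j,t_j)\to\E\phi(U,T)$, uniformly over typical pairs, for continuous $\phi$ with $|\phi|\le C(1+u^2)$.
\item[(T3)] Let $u\in A_{\epsilon_n}(U|t)$ and $\delta_n\to0$. Suppose $|u'-u|^2\le n\delta_n$ and $|t'_j-t_j|\le\delta_n$ for all but $n\delta_n$ indices. Then $u'\in A_{\epsilon'_n}(U|t')$, where $\epsilon_n'\to0$ depends only on $\epsilon_n$, $\delta_n$ and $\E U^2$.
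\end{itemize}
We say that $\Lambda$ \emph{covers} $(U,T)$ if $(U^n,T^n)$ can be coupled with a vector $\hat U^n$ such that $\E|\hat U^n-U^n|^2=o(n)$ and $\hat U^n\bmod\Lambda$ is uniform and independent of $T^n$. We say that $\Lambda$ \emph{packs} $(U,T)$ if for every $\epsilon_n\to0$, w.h.p. no nonzero $\lambda\in\Lambda$ satisfies $U^n+\lambda\in A_{\epsilon_n}(U|T^n)$.

\subsubsection{General Position}
The sequence $\Lambda$ is in \emph{general position} if every admissible pair satisfies
\begin{equation}\label{eq:gp}
h_\Lambda(U^n|T^n)\ge h_\Lambda\big(\sigma(U|T)\,G^n\big)-o(n).
\end{equation}
The $o(n)$ term may depend on the pair. This property is invariant under multiplying $\Lambda$ by a constant.

\begin{theorem}\label{thm:rotation}
Let $\Lambda$ be any sequence of lattices and let $O_n$ be Haar distributed on $SO(n)$. Almost surely, the rotated sequence $O_n\Lambda$ is in general position.
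\end{theorem}
\begin{proof}
See Appendix \ref{app:rotation}.
\end{proof}
Rotating both members of a nested pair by the same $O_n$ preserves the nesting and almost surely puts both in general position.

\section{Channel Coding}\label{sec:channel}
Let $(S,U,X,Y)$ have law $P_SP_{U|S}W_{X|US}W_{Y|XS}$, with $\E w(X,S)\le\Gamma$ and $\Gamma$ feasible.

\begin{theorem}\label{thm:channel}
Let $(\Lambda_i,\Lambda_o)$ be a nested pair of rate $R$, with both lattices in general position and with $\sigma_+(\Lambda_i)$ and $\sigma_-(\Lambda_o)$ positive and finite. Suppose that $(U,S)$ and $(U,Y)$ are admissible and
\begin{equation}\label{eq:cond}
I(U;Y)-I(U;S)>\log\frac{\sigma_+(\Lambda_i)}{\sigma_-(\Lambda_o)}.
\end{equation}
Then for some $\alpha>0$, the pair $(R,\Gamma)$ is achievable using $(\alpha\Lambda_i,\alpha\Lambda_o)$ as the code for $U$, with joint typicality decoding. If $\Lambda_o$ is separated, all bins are used as messages. Otherwise a fraction $e^{-o(n)}$ of them is used.
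\end{theorem}

Thus the rate loss is at most $\log(\sigma_+(\Lambda_i)/\sigma_-(\Lambda_o))-R$, whatever the channel. For good pairs it vanishes, and $U$ can be arbitrary.

\begin{corollary}\label{cor:channel}
Let $(\Lambda_i,\Lambda_o)$ be any nested pair of rate $R$, with $\Lambda_i$ quantization-good and $\Lambda_o$ either AWGN-good or quantization-good. For almost every sequence of rotations the following holds. For every channel, every feasible $\Gamma$ and every $(U,X)$ as above with $I(U;S)<\infty$ and $R<I(U;Y)-I(U;S)$, the pair $(R,\Gamma)$ is achievable using a scaled and shifted copy of the rotated lattices. All bins are used if $\Lambda_o$ is separated, and a fraction $e^{-o(n)}$ otherwise.
\end{corollary}

Since good separated pairs exist at every rate, this contains the achievability assertion of \cite[Theorem III.1]{SP}, without continuity of the cost. It also applies to $(q\Lambda,\Lambda)$ for any quantization-good $\Lambda$ and any integer $q\ge2$.

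\subsection{Admissible $U$}
The left side of \eqref{eq:cond} equals $\log(\sigma(U|S)/\sigma(U|Y))$. We can therefore scale the pair so that
\[
\sigma_+(\Lambda_i)<\sigma(U|S),\qquad\sigma(U|Y)<\sigma_-(\Lambda_o).
\]
Let the dither $\Xi$ be uniform on a fundamental cell of $\Lambda_i$. The encoder selects a point of the bin $\Xi+m+\Lambda_i$ of the message $m\in\Lambda_o/\Lambda_i$ and passes it through $W_{X|US}$ letter by letter. The decoder looks for the points of $\Xi+\Lambda_o$ that are typical with the channel output.

\subsubsection{Encoding Error}
\begin{lemma}\label{lem:cover}
If $\Lambda$ is in general position and $(U,T)$ is admissible with $\sigma(U|T)>\sigma_+(\Lambda)$, then $\Lambda$ covers $(U,T)$.
\end{lemma}
\begin{proof}
Put $\sigma=\sigma(U|T)$, so that $\kappa(\Lambda,\sigma)=o(n)$. Let $\mu_t$ be the law of $U^n\bmod\Lambda$ given $T^n=t$. By \eqref{eq:gp} and \eqref{eq:flat},
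\[
\E D(\mu_{T^n}\|\nu)=\log V(\Lambda)-h_\Lambda(U^n|T^n)=o(n).
\]
Hence $\E\,\mathsf W_2(\mu_{T^n},\nu)^2=o(n)$ by \eqref{eq:transport}. Choose optimal couplings measurably in $t$ \cite[Corollary 5.22]{Villani}, and let $\hat U^n$ be the representative of the coupled uniform point that is nearest to $U^n$.
\end{proof}

Apply the lemma to $\Lambda_i$ and $(U,S)$. The encoder draws its point from the conditional law of $\hat U^n$ given $S^n$ and $\hat U^n\bmod\Lambda_i=(\Xi+m)\bmod\Lambda_i$. This coset is uniform and independent of $S^n$, so the selected point and the state have exactly the joint law of $(\hat U^n,S^n)$. For the analysis we adjoin $U^n$ according to the coupling. By (T1) and (T3), the selected point is typical with $S^n$ w.h.p.

The channel and the cost are merely measurable, so we must check that replacing $U^n$ by $\hat U^n$ does not disturb them.

\begin{lemma}\label{lem:lusin}
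Let $\hat U^n$ be a covering coupling for $(U,T)$ and $\Lambda$, with $\log V(\Lambda)\ge-Cn$. Let $\omega_1,\dots,\omega_n$ be i.i.d. uniform on $[0,1]^2$ and let $J$ be a uniform index, all independent of each other and of $(U^n,\hat U^n,T^n)$. For every real Borel function $\phi$,
\[
\phi(\hat U_J,T_J,\omega_J)-\phi(U_J,T_J,\omega_J)\to0\quad\text{in probability.}
\]
\end{lemma}
\begin{proof}
Given $T^n$, the vector $\hat U^n$ has a density bounded by $1/V(\Lambda)$. Also $\E|\hat U^n|^2=O(n)$. By convexity and superadditivity of the divergence,
\[
D(P_{\hat U_JT_J}\|P_G\times P_T)\le\tfrac1nD(P_{\hat U^nT^n}\|P_G^n\times P_T^n)=O(1).
\]
So the laws of $(\hat U_J,T_J,\omega_J)$ are uniformly absolutely continuous with respect to $P_G\times P_T\times P_\omega$. By Lusin's theorem, $\phi$ agrees with a continuous function outside a set that has arbitrarily small probability under these laws and under $P_{UT}\times P_\omega$, uniformly in $n$. For continuous functions the claim follows from $\E(\hat U_J-U_J)^2\to0$ and tightness.
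\end{proof}

The volume hypothesis holds here. Indeed, for $\sigma<\sigma_-(\Lambda_o)$,
\begin{equation}\label{eq:vol}
\log V(\Lambda_i)\ge\log V(\Lambda_o)\ge h_{\Lambda_o}(\sigma G^n)=h(\sigma G^n)-o(n).
\end{equation}
Realize $W_{X|US}$ and $W_{Y|XS}$ as Borel functions of their arguments and of the two coordinates of $\omega_j$. Feeding in $\hat U_j$ gives $(\hat X_j,\hat Y_j)$. Feeding in $U_j$ gives $(X_j,Y_j)$, and the tuples $(S_j,U_j,X_j,Y_j)$ are i.i.d. with the law fixed above.

Put $\hat w_j=w(\hat X_j,S_j)$. By Lemma \ref{lem:lusin} and the law of large numbers, $\frac1n\sum_j\min(\hat w_j,M)$ converges in probability to $\E\min(w(X,S),M)\le\Gamma$ for each $M$. So there are $M_n\to\infty$ and $\beta_n\to0$ such that w.h.p.
\[
\frac1n\sum_j\min(\hat w_j,M_n)\le\Gamma+\beta_n.
\]
The encoder replaces each letter with $\hat w_j>M_n$ by $x_0(S_j)$. On the event above, and for $M_n\ge\Gamma$, this changes $o(n)$ letters and leaves a cost of at most $\Gamma+\beta_n$ per letter. If the cost is still larger, the encoder sends $x_0(S_j)$ in every position. The cost constraint therefore always holds.

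Let $\tilde Y^n$ be the actual output. W.h.p. it differs from $\hat Y^n$ in $o(n)$ positions. By Lemma \ref{lem:lusin}, there is $\delta_n\to0$ such that w.h.p.
\begin{equation}\label{eq:close}
|\hat U^n-U^n|^2\le n\delta_n,\qquad\#\{j:|\tilde Y_j-Y_j|>\delta_n\}\le n\delta_n.
\end{equation}

\subsubsection{Decoding Error}
\begin{lemma}\label{lem:pack}
Let $\Lambda$ be in general position and let $(U,T)$ be admissible with $\sigma(U|T)<\sigma_-(\Lambda)$.
\begin{itemize}
\item[(a)] For every $\epsilon_n\to0$ there is $\eta_n\to0$ such that w.h.p. $U^n+\Lambda$ has at most $e^{n\eta_n}$ points in $A_{\epsilon_n}(U|T^n)$.
\item[(b)] If $\Lambda$ is separated, then it packs $(U,T)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:pack}.
\end{proof}

By \eqref{eq:close}, (T1) and (T3), we can choose the decoder's tolerance $\epsilon_n\to0$ so that $\hat U^n\in A_{\epsilon_n}(U|\tilde Y^n)$ w.h.p. The decoder searches $\Xi+\Lambda_o=\hat U^n+\Lambda_o$. On the event \eqref{eq:close}, fact (T3) gives, for all $\lambda\in\Lambda_o$ at once,
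\[
\hat U^n+\lambda\in A_{\epsilon_n}(U|\tilde Y^n)\quad\Longrightarrow\quad U^n+\lambda\in A_{\epsilon'_n}(U|Y^n),
\]
where $\epsilon'_n\to0$. If $\Lambda_o$ is separated, Lemma \ref{lem:pack}(b) shows that w.h.p. $\hat U^n$ is the only typical point, and its bin is the message.

In general, Lemma \ref{lem:pack}(a) shows that w.h.p. at most $e^{n\eta_n}$ bins contain a typical point. In this case use $\lfloor|\Lambda_o/\Lambda_i|e^{-n\eta_n}/n\rfloor$ messages and assign them independent uniform bins. The bins of the wrong messages are independent of the decoder's list. When the list has at most $e^{n\eta_n}$ bins, one of them falls in it with probability at most $1/n$.

\subsubsection{The Achievable Rate}
In both cases the rate tends to $R$ and the average error probability tends to zero. We fix the dither, the bin assignment and the encoder's randomness at values that do no worse than the average. This proves Theorem \ref{thm:channel}.

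\subsection{Arbitrary $U$}
We now prove Corollary \ref{cor:channel}. By Theorem \ref{thm:rotation}, both rotated lattices are almost surely in general position, an event that does not refer to the channel. By Lemma \ref{lem:good}, the right side of \eqref{eq:cond} equals $R$.

Given $U$, put $U'=\arctan U+\tau G$. The pairs $(U',S)$ and $(U',Y)$ are admissible, and $U'-(X,S)-Y$ is a Markov chain. Data processing gives $I(U';S)\le I(U;S)$, and lower semicontinuity gives $\liminf_{\tau\to0}I(U';Y)\ge I(U;Y)$. For small $\tau$, Theorem \ref{thm:channel} applies to $U'$ with the same input $X$.

\subsection{Necessity of the Conditions}
The two thresholds describe exactly when packing and covering hold for all distributions.

\begin{theorem}\label{thm:iff}
Let $\Lambda$ be in general position and let $0<\sigma<\infty$.
\begin{itemize}
\item[(a)] $\Lambda$ packs every admissible pair with $\sigma(U|T)<\sigma$ if and only if it is separated and $\sigma\le\sigma_-(\Lambda)$.
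\item[(b)] $\Lambda$ covers every admissible pair with $\sigma(U|T)>\sigma$ if and only if $\sigma\ge\sigma_+(\Lambda)$.
\end{itemize}
In each part it suffices to check the property for Gaussian $U$ and constant $T$.
\end{theorem}
\begin{proof}
Sufficiency is given by Lemmas \ref{lem:pack} and \ref{lem:cover}. For necessity take $U=\sigma_1G$.

Suppose $\Lambda$ packs $U$. Nonzero vectors of length $o(\sqrt n)$ along a subsequence would contradict (T1) and (T3), so $\Lambda$ is separated. Moreover, $U^n$ can be recovered from its coset w.h.p. The best rule for doing so is reduction to the Voronoi cell, so \eqref{eq:fano} gives $\mathsf e(\Lambda,\sigma_1)=o(n)$. Let $\sigma_1\uparrow\sigma$.

Suppose $\Lambda$ covers $U$, and let $\sigma_2>\sigma_1$. Add independent Gaussian noise of variance $\sigma_2^2-\sigma_1^2$ to $\hat U^n$ and $U^n$. Convexity of the divergence and data processing give
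\[
\kappa(\Lambda,\sigma_2)\le\frac{\E|\hat U^n-U^n|^2}{2(\sigma_2^2-\sigma_1^2)}=o(n).
\]
Let $\sigma_1,\sigma_2\downarrow\sigma$.
\end{proof}

General position cannot be omitted from part (a). Take a prime $p\in(2^n,2^{n+1})$. For small $c$, at most $2^n$ integer vectors have length at most $c\sqrt n$. By averaging, the kernel $\Lambda\subset\mathbb Z^n$ of some linear form modulo $p$ contains none of them except zero. This $\Lambda$ is separated, and $\sigma_-(\Lambda)\ge c/2$ by \eqref{eq:fano}. Let $U=K+\tau G$ with $K$ uniform on $\{0,1,2\}$ and $T$ constant, so that $\sigma(U|T)\le3\tau$. Let $\tilde K^n$ be a conditionally independent copy of $K^n$ given $K^n\bmod\Lambda$. Then $P(\tilde K^n=K^n)\le p/3^n\to0$, while $\tilde K^n+\tau G^n$ is typical w.h.p. Hence $\Lambda$ does not pack $U$, however small $\tau$ is.

\section{Source Coding}\label{sec:source}
Let $U-X-S$ be a Markov chain, and let $f$ be measurable with $\E d(X,f(U,S))\le D$. The two lattices now exchange roles.

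\begin{theorem}\label{thm:source}
Let $(\Lambda_i,\Lambda_o)$ be a nested pair of rate $R$, with both lattices in general position and with $\sigma_-(\Lambda_i)$ and $\sigma_+(\Lambda_o)$ positive and finite. Suppose that $(U,X)$ and $(U,S)$ are admissible, that
\begin{equation}\label{eq:growth}
d(x,f(u,s))\le d_0(x,s)+Cu^2\quad\text{with }\E d_0(X,S)<\infty,
\end{equation}
and that
\[
I(U;X)-I(U;S)<\log\frac{\sigma_-(\Lambda_i)}{\sigma_+(\Lambda_o)}.
\]
Then for some $\alpha>0$, the pair $(R,D)$ is achievable using $(\alpha\Lambda_i,\alpha\Lambda_o)$ as the code for $U$. If $\Lambda_i$ is separated, the encoder sends only a bin index. Otherwise it sends $o(n)$ further nats.
\end{theorem}

\begin{corollary}\label{cor:source}
Let $(\Lambda_i,\Lambda_o)$ be any nested pair of rate $R$, with $\Lambda_o$ quantization-good and $\Lambda_i$ either AWGN-good or quantization-good. For almost every sequence of rotations the following holds. Take any source and any continuous $d$ with $\E\sup_{|\hat x|\le M}d(X,\hat x)<\infty$ for every $M$. Take any $(U,f)$ as above with $I(U;X)<\infty$ and $I(U;X)-I(U;S)<R$. Then for every $D'>D$, the pair $(R,D')$ is achievable using a scaled and shifted copy of the rotated lattices, with $o(n)$ further nats if $\Lambda_i$ is not separated.
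\end{corollary}

The integrability condition holds for bounded distortions, and for $|x-\hat x|^r$ when $\E|X|^r<\infty$. The source coding theorem of \cite{SP} is stated without such a condition, with the proof for unbounded distortions omitted. We do not claim that generality.

\subsection{Admissible $U$}
Scale the pair so that $\sigma_+(\Lambda_o)<\sigma(U|X)$ and $\sigma(U|S)<\sigma_-(\Lambda_i)$. Let $\Xi$ be uniform on a fundamental cell of $\Lambda_o$.

\subsubsection{Encoding Error}
By Lemma \ref{lem:cover}, $\Lambda_o$ covers $(U,X)$. The encoder draws $\hat U^n\in\Xi+\Lambda_o$ from its conditional law given $X^n$ and its coset, and sends the index of its bin. Adjoin $U^n$ as before. We may write $S_j$ as a function of $X_j$ and $\omega_j$, with $\omega^n$ independent of $(X^n,U^n,\hat U^n)$. The triples $(U_j,X_j,S_j)$ are then i.i.d. with the prescribed law.

\subsubsection{Decoding Error}
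The decoder searches the bin $\hat U^n+\Lambda_i$ for points typical with $S^n$. By (T1) and (T3), $\hat U^n$ is such a point w.h.p. By (T3) and Lemma \ref{lem:pack}, w.h.p. it is the only one if $\Lambda_i$ is separated, and it is one of at most $e^{n\eta_n}$ in general. In the latter case, give the points of $\Lambda_o$ independent uniform labels from a set of size $\lceil ne^{n\eta_n}\rceil$, and also send the label of $\hat U^n-\Xi$. The decoder then recovers $\hat U^n$ w.h.p. It outputs $f(\hat U_j,S_j)$ in position $j$.

\subsubsection{The Achievable Rate}
The rate tends to $R$. As in \eqref{eq:vol} we have $\log V(\Lambda_i)\ge-O(n)$, and the same then holds for $\Lambda_o$ because $R$ is finite. By Lemma \ref{lem:lusin},
\[
d(X_J,f(\hat U_J,S_J))-d(X_J,f(U_J,S_J))\to0
\]
in probability. By \eqref{eq:growth} and $\E(\hat U_J-U_J)^2\to0$, these variables are uniformly integrable, so the convergence holds in $L^1$. The distortion per letter therefore tends to $\E d(X,f(U,S))\le D$ in probability. Fixing the dither, the labels and the encoder's randomness proves Theorem \ref{thm:source}.

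\subsection{Arbitrary $U$}
To prove Corollary \ref{cor:source}, first make $U$ bounded by applying $\arctan$. Then make three changes in order. Set $f$ to zero where $|f|>M$. Approximate the result in probability by a continuous function bounded by $M$. Replace $U$ by $U'=U+\tau G$. By dominated convergence, each change can be made to alter the expected distortion by an arbitrarily small amount, and \eqref{eq:growth} now holds. Also $I(U';X)\le I(U;X)$ and $\liminf_{\tau\to0}I(U';S)\ge I(U;S)$. The corollary follows from Theorem \ref{thm:rotation}, Lemma \ref{lem:good} and Theorem \ref{thm:source}.

\section{Conclusion}\label{sec:conclusion}
Under the cost and distortion conditions stated above, nested lattices designed for the Gaussian Gelfand-Pinsker and Wyner-Ziv problems need only a generic rotation, a scaling and a dither to serve as optimal codes for the general problems. Finding explicit rotations with this property remains open.

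\section{Appendix}
\subsection{Proof of Theorem \ref{thm:rotation}}\label{app:rotation}
Call an admissible pair \emph{smooth} if $U=U_0+\tau G$ with $\tau>0$ and $G$ independent of $(U_0,T)$. We begin with a comparison that does not involve lattices. In this subsection $X$ denotes a vector in $\R^n$.

\begin{lemma}\label{lem:compare}
Fix $P>0$ and a smooth pair $(U,T)$, and let $\sigma=\sigma(U|T)$. Let $O$ be Haar on $SO(n)$, let $\E|X|^2\le nP$, and let $A$ be any side information. If $(X,A)$, $O$ and $(U^n,T^n)$ are independent, then, uniformly in the law of $(X,A)$,
\[
I(X;OX+U^n|A,O,T^n)\ge I(X;X+\sigma G^n|A)-o(n).
\]
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1)$ and an integer $k$. Below, $C$ may depend on $P$, $\delta$ and the pair, but not on $k$ or $n$.

\emph{Step 1: A weak side observation.}
Let $L=\lceil\sqrt n\rceil$ and $\eta=n^{-3/4}$. Let $\zeta_1,\dots,\zeta_L$ be observations of $X$ in independent Gaussian noises of variance $1/\eta$. Let $J$ be independent and uniform on $\{0,\dots,L-1\}$, and put $A'=(A,J,\zeta_1,\dots,\zeta_J)$. Then
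\begin{equation}\label{eq:weak}
I(X;A'|A)\le L\eta nP/2=o(n).
\end{equation}
Let $F_0$ be any observation such that $(X,A,F_0)$ is independent of $J$ and of these noises. Put $\Sigma_j=\operatorname{Cov}(X|A,F_0,\zeta_1,\dots,\zeta_j)$. Linear estimation from $\zeta_{j+1}$ gives
\[
\E\tr\Sigma_{j+1}\le\E\tr\Sigma_j(I+\eta\Sigma_j)^{-1}\le\E\tr\Sigma_j-\E\|\Sigma_j\|_{\rm op}+1/\eta.
\]
Summing over $j$ yields
\begin{equation}\label{eq:op}
\E\|\operatorname{Cov}(X|A',F_0)\|_{\rm op}\le n^{3/4}+P\sqrt n.
\end{equation}

\emph{Step 2: Replacing one block of noise.}
Let $\theta_1,\dots,\theta_n$ be the rows of $O$, and let $m=k\lfloor(1-\delta)n/k\rfloor$. For $0\le b\le m/k$, let $I_b$ be the information about $X$, given $(A',\theta^m,T^m)$, in the observations
\[
\langle\theta_j,X\rangle+U_j\quad(j\le bk),\qquad\langle\theta_j,X\rangle+\sigma G_j\quad(bk<j\le m).
\]
Fix $b<m/k$ and let $B=\{bk+1,\dots,bk+k\}$. Let $F$ consist of $A'$ and of the rows, the variables $T_j$ and the observations with $j\le m$, $j\notin B$. Let $\mathcal H$ be the orthogonal complement of those rows. Its dimension is $N=n-m+k\ge\delta n$. Given $F$, the matrix $\Theta$ of the rows in $B$ is a uniform orthonormal $k$-frame in $\mathcal H$, independent of $X$.

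Let $\tilde X$ be the projection of $X-\E[X|F]$ on $\mathcal H$, and put $Z=\Theta\tilde X$. Then $\E|Z|^2\le kP/\delta$. Since $h(U_B|T_B)=h(\sigma G^k)$, the chain rule gives
\begin{align}
I_{b+1}-I_b&=h(Z+U_B|F,\Theta,T_B)-h(Z+\sigma G^k|F,\Theta)\notag\\
&\ge h(Z+U_B|F,T_B)-h(Z+\sigma G^k|F)-I(\Theta;Z+\tau G^k|F).\label{eq:block}
\end{align}
The last line uses data processing and the smoothness of the pair.

\emph{Step 3: The last term of \eqref{eq:block} vanishes.}
Let $p_\Theta$ and $p$ be the densities of $Z+\tau G^k$ given $(F,\Theta)$ and given $F$. Condition on $F$. Let $\tilde X'$ be an independent copy of $\tilde X$ and let $O'$ be an independent Haar orthogonal map of $\mathcal H$. Then $\Theta O'$ is an independent copy of $\Theta$. Let $\varphi$ be the $\mathcal N(0,2\tau^2I_k)$ density, and put $\psi(r)=\E\varphi(\sqrt r\,\Theta e)$ for a unit vector $e\in\mathcal H$. We obtain
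\[
\E\int(p_\Theta-p)^2=\E\psi(|\tilde X-\tilde X'|^2)-\E\psi(|\tilde X-O'\tilde X'|^2).
\]
We have $|\psi'|\le\varphi(0)k/(4\tau^2N)$. The two arguments of $\psi$ differ by $2\langle\tilde X,O'\tilde X'\rangle-2\langle\tilde X,\tilde X'\rangle$. Each inner product has second moment at most $\|\Sigma\|_{\rm op}\tr\Sigma$, where $\Sigma=\operatorname{Cov}(\tilde X|F)$. Averaging over $F$ and using \eqref{eq:op} and the Cauchy-Schwarz inequality gives $\E\int(p_\Theta-p)^2=O(n^{-1/8})$ for fixed $k$.

Both densities are bounded by $(2\pi\tau^2)^{-k/2}$. On bounded intervals, $x\log x$ is H\"older continuous with exponent $\beta=k/(k+1)$. Hence
\[
I(\Theta;Z+\tau G^k|F)=\E[h(p)-h(p_\Theta)]\le C_k\,\E\int|p_\Theta-p|^\beta.
\]
On a ball of fixed radius $r$, the right side tends to zero by the $L^2$ bound. Outside the ball, H\"older's inequality bounds the expected integral by
\[
\Big(\E\int|v|^2(p_\Theta+p)\,dv\Big)^{\beta}\Big(\int_{|v|>r}|v|^{-2k}dv\Big)^{1-\beta},
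\]
which tends to zero as $r\to\infty$, uniformly in $n$. So the last term of \eqref{eq:block} is $o(1)$, uniformly in $b$ and $(X,A)$.

\emph{Step 4: The entropy power inequality.}
Given $F$, the vector $Z$ is spherically symmetric. Write $Z=|Z|\omega$, with $\omega$ uniform on the sphere and independent of $(F,|Z|)$. Let $\rho=\lfloor|Z|\rfloor$, let $\chi$ be an independent copy of $|G^k|$, and put $Z'=\rho\chi\omega/\sqrt k$. Given $(F,\rho)$, the vector $Z'$ is $\mathcal N(0,\rho^2I/k)$. Since $\E(1-\chi/\sqrt k)^2\le\E(1-\chi^2/k)^2=2/k$, we have
\[
(\E|Z-Z'|^2)^{1/2}\le1+\sqrt{2P/\delta}.
\]
By Lemma \ref{lem:cont}, replacing $Z$ by $Z'$ changes each entropy in the last line of \eqref{eq:block} by at most $C\sqrt k$. Apply the entropy power inequality given $(F,\rho,T_B)$, and average over $T_B$ using the convexity of $x\mapsto\log(a+e^x)$. This gives
\begin{align*}
h(Z'+U_B|F,T_B)&\ge\E\,\frac k2\log\big(2\pi e(\rho^2/k+\sigma^2)\big)\\
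&=h(Z'+\sigma G^k|F,\rho)\ge h(Z'+\sigma G^k|F)-H(\rho).
\end{align*}
Comparison with a geometric law gives $H(\rho)\le1+\E\rho\le C\sqrt k$. Therefore $I_{b+1}-I_b\ge-C\sqrt k-o(1)$.

\emph{Step 5: Summation.}
Summing over $b$ gives $I_{m/k}\ge I_0-Cn/\sqrt k-o(n)$. Since $A'$ is conditionally independent of the observations given $(X,A)$, we have $I(X;OX+U^n|A,O,T^n)\ge I_{m/k}$. By rotation invariance of Gaussian noise and \eqref{eq:weak},
\[
I(X;X+\sigma G^n|A)\le I_0+\frac{(n-m)P}{2\sigma^2}+o(n),
\]
where the middle term bounds the information in the last $n-m$ rows. Let $n\to\infty$, then $k\to\infty$, then $\delta\to0$.
\end{proof}

\emph{Passing to lattices.}
Let $X\sim\mathcal N(0,PI)$ and $A=X\bmod\Lambda$. For a noise vector $Z$ independent of $X$, the chain rule gives
\[
h(X+Z|A)=h_\Lambda(Z)+h(X+Z\,|\,Z\bmod\Lambda)-h(A).
\]
The middle term lies between $h(X)$ and $h(X)+\E|Z|^2/2P$. Apply this to $Z=\sigma G^n$ and, given $(O,T^n)$, to $Z=O^{\mathsf T}U^n$. Lemma \ref{lem:compare} then yields, for every smooth pair,
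\[
\E_O\,h_{O\Lambda}(U^n|T^n)\ge h_\Lambda(\sigma G^n)-n\,\E U^2/2P-o(n).
\]
As $P$ is arbitrary, \eqref{eq:gp} holds in expectation over $O$.

\emph{Concentration.}
Let $\Phi(O)=h_{O\Lambda}(U^n|T^n)=h_\Lambda(O^{\mathsf T}U^n|T^n)$. We may center $U$ without changing $\Phi$. Then $\E|(O-O')^{\mathsf T}U^n|^2=\operatorname{Var}(U)\|O-O'\|_{\rm HS}^2$, and $\|O-O'\|_{\rm HS}\le2\sqrt n$. By Lemma \ref{lem:cont}, $\Phi$ is $C\sqrt n$-Lipschitz in the Hilbert-Schmidt norm.

An $L$-Lipschitz function on $SO(n)$, $n\ge3$, deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/L^2}$, for a universal $c>0$ \cite[Theorem 5.17]{Meckes}. So a deviation of $\epsilon n$ has probability at most $2e^{-c'\epsilon^2n^2}$. By the Borel-Cantelli lemma, \eqref{eq:gp} holds almost surely for each fixed smooth pair.

\emph{All pairs at once.}
Let $\omega_1,\omega_2$ be independent and uniform on $[0,1]$, and let $\mathcal F$ be a countable dense subset of $L^2([0,1]^2)$. Almost surely, \eqref{eq:gp} holds for all the pairs $(F(\omega_1,\omega_2)+\tau G,\omega_1)$ with $F\in\mathcal F$ and rational $\tau>0$. Fix such a sequence of rotations.

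Any admissible pair can be realized with $T$ a function of $\omega_1$ and $U$ a function of $(T,\omega_2)$. Replacing $T$ by $\omega_1$ changes neither side of \eqref{eq:gp}. As $\tau\downarrow0$ we have $h(U+\tau G|T)\to h(U|T)$, by lower semicontinuity of the divergence from $P_G\times P_T$ and convergence of second moments. By \eqref{eq:dp}, the quantity $\frac1nh_\Lambda(U^n+\tau G^n|T^n)$ then converges to $\frac1nh_\Lambda(U^n|T^n)$, uniformly in $n$ and $\Lambda$.

For fixed $\tau$, Lemma \ref{lem:cont} shows that replacing $U$ by a sufficiently close $F\in\mathcal F$ changes both of these smoothed entropies by an arbitrarily small amount, again uniformly. Finally, \eqref{eq:dp} gives $|h_\Lambda(\sigma'G^n)-h_\Lambda(\sigma G^n)|\le n|\log(\sigma'/\sigma)|$. Thus \eqref{eq:gp} passes to $(U,T)$, and Theorem \ref{thm:rotation} follows.

\subsection{Proof of Lemma \ref{lem:pack}}\label{app:pack}
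\emph{A counting bound.}
Let $(Z,T')$ be any admissible pair with $\sigma(Z|T')<\sigma_-(\Lambda)$, and let $g(z|t)$ be any conditional probability density. We claim that for each $\eta>0$, w.h.p.
\begin{equation}\label{eq:count}
\sum_{\lambda\in\Lambda}g^n(Z^n+\lambda|T'^n)\le e^{-n(h(Z|T')-\eta)}.
\end{equation}
Denote the sum by $g_\Lambda$, and define $f_\Lambda$ in the same way from the true conditional density $f$. Then $\E[g_\Lambda/f_\Lambda]\le1$. The variable $\log(f_\Lambda/f^n(Z^n|T'^n))$ is nonnegative. By \eqref{eq:gp}, its mean satisfies
\[
nh(Z|T')-h_\Lambda(Z^n|T'^n)\le\mathsf e(\Lambda,\sigma(Z|T'))+o(n)=o(n).
\]
Two applications of Markov's inequality and the law of large numbers for $\log f$ prove \eqref{eq:count}.

\emph{A test density.}
Write $h=h(U|T)$ and fix $\eta>0$. By the Donsker-Varadhan formula, some bounded continuous $b$ satisfies
\[
\E b(U,T)-\log\E e^{b(G,T)}\ge D(P_{UT}\|P_G\times P_T)-\eta.
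\]
Let $g(u|t)$ be the density proportional to $e^{-u^2/2+b(u,t)}$, and put $\ell=-\log g$. Then $\ell$ is continuous, $|\ell|\le C(1+u^2)$, and Jensen's inequality gives $\E\ell(U,T)\le h+\eta$.

\emph{Part (a).}
By (T2), for large $n$ every typical $u$ has $g^n(u|T^n)\ge e^{-n(h+2\eta)}$. By \eqref{eq:count}, w.h.p. there are at most $e^{3n\eta}$ typical points in $U^n+\Lambda$. Let $\eta\to0$ slowly.

\emph{Part (b).}
We hide a small random set of coordinates. The remaining coordinates determine a short list of competitors, and the hidden ones reject them all.

Let $c$ be the separation constant, $\mu=\E U$ and $v=\E U^2$. Choose constants in the following order.
\begin{enumerate}
\item Let $\psi$ be clipping to $[-M,M]$, and let $r(u)=u-\mu-(\psi(u)-\E\psi(U))$. Choose $M$ so that $\E r(U)^2\le c^2/100$, and put $a=c^2/(64M^2)$.
\item Choose $K$ so that $\sqrt{5v}/K+5v/(2K^2)\le a/4$.
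\item Choose $\delta\in(0,1)$ so that $h':=(1-\delta)h+\frac\delta2\log(2\pi eK^2)$ is less than $\frac12\log(2\pi e\,\sigma_-(\Lambda)^2)$.
\item Put $\eta=\delta a/12$ and take $g,\ell$ as above.
\end{enumerate}
Let $B$ contain each index independently with probability $\delta$, independently of $(U^n,T^n)$. Let $\mathcal L$ be the set of $\lambda\in\Lambda$ such that
\begin{equation}\label{eq:list}
\sum_{j\notin B}\ell(U_j+\lambda_j,T_j)\le n\big((1-\delta)h+2\eta\big),\qquad
\tfrac12\delta c^2n\le|\lambda_B|^2\le5\delta vn.
\end{equation}
This list depends only on $B$ and $(U_j,T_j)_{j\notin B}$.

We first bound its size. Put $Z_j=U_j$ for $j\notin B$ and $Z_j=KG_j$ for $j\in B$. Let $T'_j$ encode $(T_j,\mathbf 1_{\{j\in B\}})$ as one real number. These pairs are i.i.d. and admissible, with $h(Z|T')=h'$. Let $g'$ be $g$ off $B$ and the $\mathcal N(0,K^2)$ density on $B$. W.h.p. both $|B|$ and $|G_B|^2$ equal $\delta n+o(n)$. Then every $\lambda\in\mathcal L$ satisfies
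\begin{align*}
-\log g'^n(Z^n+\lambda|T'^n)&\le n\big((1-\delta)h+2\eta\big)+\tfrac{|B|}2\log(2\pi K^2)+\tfrac12\big(|G_B|+|\lambda_B|/K\big)^2\\
&\le n(h'+2\eta+\delta a/4)+o(n).
\end{align*}
By \eqref{eq:count}, w.h.p. $|\mathcal L|\le e^{n\delta a/2+o(n)}$.

Given $B$ and $(U_j,T_j)_{j\notin B}$, the variables $(U_j)_{j\in B}$ are i.i.d. with law $P_U$. By Hoeffding's inequality, for each $\lambda\in\mathcal L$ the event
\begin{equation}\label{eq:corr}
\sum_{j\in B}\lambda_j\big(\psi(U_j)-\E\psi(U)\big)\le-\tfrac14|\lambda_B|^2
\end{equation}
has conditional probability at most $e^{-|\lambda_B|^2/32M^2}\le e^{-n\delta a}$. By the union bound, w.h.p. no member of $\mathcal L$ satisfies \eqref{eq:corr}.

It remains to show that a typical competitor would produce such a member. Enlarge $\epsilon_n$ so that (T1) holds. Condition on any $(U^n,T^n)$ for which $U^n$ and some $U^n+\lambda$ with $\lambda\ne0$ are both typical. Choose the first such $\lambda$ in a fixed enumeration, so that it does not depend on $B$. Then $c^2n\le|\lambda|^2\le4n(v+\epsilon_n)$.

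Let $y_j$ be any numbers not depending on $B$ with $|y_j|\le C(1+U_j^2+(U_j+\lambda_j)^2)$. They are uniformly integrable by (T2). Truncation and Chebyshev's inequality give
\[
\sum_{j\in B}y_j=\delta\sum_{j=1}^ny_j+o(n)
\]
w.h.p. over $B$, uniformly in the conditioning. Apply this, with (T2), to $\ell(U_j+\lambda_j,T_j)$ and to $\lambda_j^2$. It shows that w.h.p. $\lambda\in\mathcal L$ and $|\lambda_B|^2\ge\delta c^2n-o(n)$.

Next apply it to $(U_j+\lambda_j-\mu)^2$ and $(U_j-\mu)^2$. Both sums over $B$ equal $\delta n\operatorname{Var}(U)+o(n)$, and subtracting them gives
\[
\sum_{j\in B}\lambda_j(U_j-\mu)=-\tfrac12|\lambda_B|^2+o(n).
\]
Finally, $\sum_{j\in B}r(U_j)^2\le\delta c^2n/100+o(n)$. By the Cauchy-Schwarz inequality,
\[
\Big|\sum_{j\in B}\lambda_jr(U_j)\Big|\le\big(\tfrac1{10}+o(1)\big)|\lambda_B|^2.
\]
The last two displays imply \eqref{eq:corr}. Hence the probability that a typical competitor exists tends to zero, which proves part (b).

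\end{document}
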